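# The Convergence Theorem for the Splitting Method in $p$-norm Reproducing Kernel Banach Spaces Holds Only for $p=\frac{2m}{2m-1}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mo, Wei and Ye proved that the splitting method for support vector machines in a $p$-norm reproducing kernel Banach space converges when $p=\frac{2m}{2m-1}$. They assume a large penalty parameter, a lower semi-continuous subanalytic loss and some nondegeneracy conditions, and they propose to treat all $1\le p<\infty$ next. We show that under these hypotheses the theorem is false for every other $p$. For $p>1$ we start from any kernel with a summable expansion and any sufficiently large binary sample with nonsingular Gram matrix. We construct another expansion of that kernel, and a piecewise analytic loss with Lipschitz derivative, for which the predicted label of a training point changes infinitely often. This happens for all large penalty parameters, on one open set of initial values. For $p=1$ we give an example with the ramp loss that diverges from every initial value.

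**Keywords:** support vector machine, reproducing kernel Banach space, splitting method, Kurdyka–Łojasiewicz property, cosine transform.

## 1 Introduction

A support vector machine (SVM) minimizes a regularized empirical risk over a space of functions attached to a kernel. Xu and Ye [14] studied SVMs in $p$-norm reproducing kernel Banach spaces (RKBS), where the norm is the $l^p$ norm of the coefficients in an expansion of the kernel. For nonconvex losses, Mo and Ye [11] proposed a splitting method based on the alternating direction method of multipliers (ADMM) and proved its convergence for $p=2$. Mo, Wei and Ye [10] extended the result to $p=\frac{2m}{2m-1}$, $m\in\mathbb N$. They chose these exponents for computational convenience. Their final remarks suggest that similar arguments should handle all $p>1$, and name $1\le p<\infty$ as the next goal.

There is good reason to expect such an extension. The proof rests on the Kurdyka–Łojasiewicz (KL) property, and functions built from finitely many real powers have this property [6, 9]. However, an RKBS has infinitely many features. Their contributions sum to a polynomial when the conjugate exponent $q$ is an even integer, but need not do so otherwise.

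In this paper we prove that the theorem of [10], with its hypotheses unchanged, extends to no other exponent (Theorem 3.1). The main step is Theorem 4.1, which treats all remaining $p>1$. It applies, for example, to the Gaussian kernel and any sufficiently large set of distinct points with binary labels. The kernel, the data and the function space are kept. The expansion, which determines the norm, and the loss are constructed from the data.

Smooth functions with divergent descent trajectories are classical; see Curry [3] and the "Mexican hat" of Absil, Mahony and Andrews [1]. Besançon and Le [2] recently treated discrete iterates on a variant of it. We borrow from these examples the idea of an infinitely long valley. There the objective can be chosen freely. Here it must be a separable subanalytic loss plus an $l^p$ penalty, with summable features satisfying the rank condition of [10].

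For ADMM, Lin, Yang, Chen and Ma [7, Proposition A.1] obtain divergence for all large penalties from one initial value. Both of their blocks are nonsmooth, and the constraint residual stays away from zero. Our example for $p=1$ also exploits nonsmoothness, whereas for $p>1$ both blocks are differentiable and the residual tends to zero. We also use three classical tools: the invertibility of the $L^q$ cosine transform for non-even $q$ [4, 5], positive quadrature [12], and Toland's dual function [13].

Section 2 reviews the SVM in a $p$-norm RKBS. Section 3 describes the splitting method and states the classification of exponents. Section 4 proves divergence for $p>1$, and Section 5 gives the example for $p=1$.

## 2 Support Vector Machines in $p$-norm Reproducing Kernel Banach Space

### 2.1 The Space and the Optimization Problem

Fix $1\le p<\infty$ and $X\subseteq\mathbb R^d$. An *expansion* of a kernel $K$ is a sequence $\phi=(\phi_n)$ of real functions on $X$ such that

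$$\sum_n|\phi_n(x)|<\infty,\qquad K(x,x')=\sum_n\phi_n(x)\phi_n(x'),$$

and such that $\sum a_n\phi_n=0$ with $a\in l^p$ forces $a=0$. The space $\mathcal B^p_\phi$ consists of the functions $f=\sum a_n\phi_n$ with $\|f\|:=\|a\|_p<\infty$. Norms on $\mathbb R^N$ are Euclidean.

Given data $(x_i,y_i)\in X\times Y$, $1\le i\le N$, write $f(\mathbf x)=(f(x_1),\dots,f(x_N))^T$. The *feature vectors* are $\Phi_n=\phi_n(\mathbf x)$, and the Gram matrix is $G=\sum\Phi_n\Phi_n^T$. For a loss $L:X\times Y\times\mathbb R\to[0,\infty)$ and $\lambda>0$, the SVM problem is

$$\inf_{f\in\mathcal B^p_\phi}F(f(\mathbf x))+\lambda\|f\|^p,\qquad F(\alpha)=\frac1N\sum_{i=1}^NL(x_i,y_i,\alpha_i).\tag{2.1}$$

For $p>1$ put $q=p/(p-1)$ and

$$P(c)=\frac1q\sum_n|\Phi_n^Tc|^q,\qquad c\in\mathbb R^N.$$

If the $\Phi_n$ span $\mathbb R^N$, then $P$ is $C^1$, strictly convex and superlinear. Hence $\nabla P$ is a homeomorphism of $\mathbb R^N$.

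### 2.2 Change of Expansion

The next two lemmas let us construct $P$ first and match the kernel afterwards.

**Lemma 2.1.** *Let $\sum\|\tilde\Phi_n\|<\infty$ and $\sum\tilde\Phi_n\tilde\Phi_n^T=G$. Then $K$ has an expansion $\tilde\phi$ with feature vectors $\tilde\Phi_n$, and $\mathcal B^p_{\tilde\phi}=\mathcal B^p_\phi$ with equivalent norms.*

*Proof.* The $N$ sequences $(\phi_n(x_i))_n$ and the $N$ sequences $((\tilde\Phi_n)_i)_n$ lie in $l^1$ and have the same Gram matrix. So an orthogonal map $Q$ of their joint span takes the former to the latter. Extend $Q$ by the identity on the orthogonal complement in $l^2$.

Then $Q-I$ is a finite sum of operators $vw^T$ with $v,w\in l^1$. Thus $Q$ and $Q^{-1}=Q^T$ are bounded on $l^1$ and on $l^p$. Put $\tilde\phi(x)=Q\phi(x)$. The kernel is unchanged, and $\sum a_n\tilde\phi_n=\sum(Q^Ta)_n\phi_n$. ∎

**Lemma 2.2.** *Let $1<q<\infty$, $q\neq2$. Suppose a summable family of vectors contains finitely many $\Psi_j$ such that the matrices $\Psi_j\Psi_j^T$ span the symmetric matrices and have sum $G$. Then each vector can be replaced by finitely many nonzero multiples of itself so that $P$ is unchanged, the family stays summable, and its Gram matrix becomes $\sigma G$ for some $\sigma>0$.*

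*Proof.* Replace $\Phi$ by $t_1\Phi,\dots,t_r\Phi$, where $t_l>0$ and $\sum t_l^q=1$. This preserves $P$ and multiplies $\Phi\Phi^T$ by $\sum t_l^2$. That factor can be any number in $[1,\infty)$ if $q>2$, and any number in $(0,1]$ if $q<2$.

Write the Gram matrix of the vectors other than the $\Psi_j$ as $\sum a_j\Psi_j\Psi_j^T$. Split all those vectors in the same way, with factor $\omega$, and split $\Psi_j$ with factor $\sigma-\omega a_j$. The new Gram matrix is $\sigma G$. The factors are admissible if $\omega=1$ and $\sigma$ is large when $q>2$, and if $\sigma=1/2$ and $\omega$ is small when $q<2$. ∎

## 3 Splitting Method for Support Vector Machines in $p$-norm Reproducing Kernel Banach Space

For a penalty parameter $\beta>0$, let

$$\mathcal L_\beta(\alpha,f,\gamma)=F(\alpha)+\lambda\|f\|^p+\gamma^T(\alpha-f(\mathbf x))+\frac\beta2\|\alpha-f(\mathbf x)\|^2 .$$

From an initial value $(s_0,\gamma_0)$, and with $u_k=s_k(\mathbf x)$, the method computes

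$$\alpha_{k+1}\in\operatorname*{argmin}_\alpha\mathcal L_\beta(\alpha,s_k,\gamma_k),\tag{S-1}$$

$$s_{k+1}\in\operatorname*{argmin}_f\mathcal L_\beta(\alpha_{k+1},f,\gamma_k),\tag{S-2}$$

$$\gamma_{k+1}=\gamma_k+\beta(\alpha_{k+1}-u_{k+1}).\tag{S-3}$$

With $\partial$ the limiting subdifferential, (S-1) and (S-3) give

$$g_{k+1}:=-\gamma_{k+1}-\beta(u_{k+1}-u_k)\in\partial F(\alpha_{k+1}).\tag{3.1}$$

For $p>1$ and $k\ge1$, the optimality condition of (S-2) gives a vector $c_k\in\mathbb R^N$ with

$$\gamma_k=\lambda p\,c_k,\qquad s_k=\sum_n\operatorname{sgn}(\Phi_n^Tc_k)\,|\Phi_n^Tc_k|^{q-1}\phi_n,\qquad u_k=\nabla P(c_k).\tag{3.2}$$

We say that the method is *started at $c_0$* if (3.2) also holds for $k=0$. For $q=2m$ this is the algorithm of [10], with its subproblems solved exactly. The following hypotheses are those of [10, Assumption 4.1].

**Assumption 3.1.**

1. $L$ is a lower semi-continuous and subanalytic loss.
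2. Each $L(x,y,\cdot)$ is continuous at $0$.
3. $0\notin\partial L(x,y,\cdot)(0)$ for all $x\in X$ and $y\in Y$.
4. The matrices $\Phi_n\Phi_n^T$ span the symmetric $N\times N$ matrices.

**Theorem 3.1.** *For $1\le p<\infty$ the following are equivalent.*

*(a) $p=\frac{2m}{2m-1}$ for some $m\in\mathbb N$.*

*(b) For every problem (2.1) satisfying Assumption 3.1 there is $\beta_{\min}$ such that, for all $\beta>\beta_{\min}$ and all initial values, $\{s_k\}$ converges to a stationary point.*

*(c) For every problem (2.1) satisfying Assumption 3.1 and every initial value, there are arbitrarily large $\beta$ for which $\{s_k(\mathbf x)\}$ converges.*

*Proof.* The implication (a)⇒(b) is the convergence theorem of [10, Section 4.2], together with Remark 3.2 below. Clearly (b) implies (c). If (a) fails, then Theorem 4.1 (for $p>1$) or Theorem 5.1 (for $p=1$) shows that (c) fails. ∎

**Remark 3.2.** In [10] the threshold $\beta_{\min}$ involves a constant extracted from the iterates, which themselves depend on $\beta$. This dependence can be removed. Apart from making a fixed quadratic form coercive when $m=1$, the threshold serves only to give the descent estimates for $\mathcal L_\beta$. By [10, (4.1)–(4.3), (4.7)], these follow from

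$$\beta\|u_{k+1}-u_k\|\ge2\|\gamma_{k+1}-\gamma_k\|\qquad(k\ge1).\tag{3.3}$$

By conditions 2 and 3, there is $r>0$ such that $\|g\|\ge r$ whenever $g\in\partial F(\alpha)$ and $\|\alpha\|\le r$. Choose $0<\varepsilon\le r/5$ so small that $\beta\ge1$ and $\|\gamma_k\|,\|\gamma_{k+1}\|\le\varepsilon$ force $\|\alpha_{k+1}\|\le r$. In that case (3.1) gives $\beta\|u_{k+1}-u_k\|\ge4\varepsilon$, so (3.3) holds.

Otherwise one of the two multipliers has norm greater than $\varepsilon$. It is shown in [10, Section 4] that $\nabla^2P(c)\succ0$ for $c\ne0$ and that, with $\Delta=c_{k+1}-c_k$,

$$\Delta^T(u_{k+1}-u_k)\ge\tfrac1{2(q-1)}\,\Delta^T\big(\nabla^2P(c_k)+\nabla^2P(c_{k+1})\big)\Delta .$$

By homogeneity and compactness, the right side is at least a fixed positive multiple of $\|\Delta\|^2$. So (3.3) holds above a threshold that depends only on the problem.

## 4 Divergence Analysis

**Theorem 4.1.** *Let $1<p<\infty$, and suppose $q$ is not an even integer. There is $N_p$ with the following property. Let $K$ be a kernel with an expansion $\phi$, let $\lambda>0$, and take any $N\ge N_p$ data points with labels in $Y=\{\pm1\}$ and nonsingular Gram matrix. Then there exist*

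- *an expansion $\tilde\phi$ of $K$ such that $\mathcal B^p_{\tilde\phi}=\mathcal B^p_\phi$ with equivalent norms,*
- *a loss $L(x,y,t)=\ell(yt)$, where $\ell$ is nonincreasing and piecewise analytic with Lipschitz derivative,*
- *a nonempty open set $U\subset\mathbb R^N$ and a number $\beta_0$,*

*such that Assumption 3.1 holds and the following is true in $\mathcal B^p_{\tilde\phi}$. For every $\beta\ge\beta_0$ and $c_0\in U$, the method started at $c_0$ produces a bounded sequence $\{s_k\}$, the sequence $\{s_k(x_i)\}$ diverges for every $i$, and*

$$\liminf_k s_k(x_1)<0<\limsup_k s_k(x_1).$$

The idea is as follows. Where the loss is strictly concave, $-F$ is the conjugate of a separable convex function $\psi$. There the method behaves like inexact gradient descent on the Toland dual $\psi-P$. We first show that $P$ can contain prescribed oscillations on top of an analytic background. We then cancel that background to high order by choosing $\psi$. What remains is a zigzag valley that the iterates cannot leave.

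Put $\vartheta=\min\{1,q-1\}$. Fix an integer $\kappa$ with $\vartheta\kappa\ge\lceil q\rceil+10$ and an even integer $b>q\kappa$. Set

$$M=b+\lceil q\rceil+4,\qquad J=M+4,\qquad N_p=\binom{J+3}{3}+1 .$$

Note that $M\ge20$.

### 4.1 Oscillations from Summable Features

We work on $\mathbb R/\pi\mathbb Z$. Let $S(t)=|\sin t|^q$, and let $A$ be the convolution $S*\sin^b$, which is a trigonometric polynomial.

**Lemma 4.2.** *There is $\varepsilon_0>0$ with the following property. Suppose $\|h\|_{C^{M-1}}\le\varepsilon_0$ and $h^{(j)}(0)=0$ for $j\le M-1$. Then there are points $t_n$ and weights $\mu_n\ge0$ with $\sum\mu_n^{1/q}<\infty$ such that*

$$\sum_n\mu_nS(z-t_n)=A(z)-h(z)+e(z),\qquad |e(z)|+|e'(z)|=O(|z|^J).$$

*Proof.* **A nonnegative density.** Let $S_j=\int_0^\pi S(t)e^{-2ijt}\,dt$. Integrating the derivative of $\sin^{q+1}t\;e^{-i(2j+1)t}$ over $[0,\pi]$ gives

$$(j+1+q/2)S_{j+1}=(j-q/2)S_j .$$

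Since $q$ is not even, no $S_j$ vanishes, and $|S_j|\asymp|j|^{-q-1}$. Hence $h=S*\rho_0$, where the Fourier coefficients of $\rho_0$ are $O(\varepsilon_0(1+|j|)^{-b-2})$. In particular $\|\rho_0\|_{C^b}=O(\varepsilon_0)$.

We claim there is a smooth $\rho_1$ with $\|\rho_1\|_{C^b}=O(\varepsilon_0)$ and

$$\rho_1^{(j)}(0)=\rho_0^{(j)}(0)\quad(j<b),\qquad (S*\rho_1)^{(j)}(0)=0\quad(j\le J).$$

If $q$ is an odd integer, then $1/S_j$ is a constant multiple of $\prod_{l=0}^q(j-q/2+l)$. So $\rho_0$ is obtained from $h$ by a differential operator of order $q+1$, and $\rho_1=0$ works.

If $q$ is not an integer, then $S,S',\dots,S^{(J)}$ have distinct orders at $0$, so they are linearly independent on $(0,\pi)$. First satisfy the conditions on $\rho_1^{(j)}(0)$. Then add a function in $C_c^\infty(0,\pi)$ to satisfy the others. Both choices can be made linear in $(\rho_0^{(j)}(0))_{j<b}$, which proves the claim.

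For small $\varepsilon_0$, the density $\rho=\sin^b-\rho_0+\rho_1$ satisfies $0\le\rho\le2\sin^b$. Moreover $S*\rho=A-h+S*\rho_1$, and the last term satisfies the bound required of $e$.

**Discretization.** For $d=\pi2^{-l}$, $l\ge2$, divide $\{d<|t|\le2d\}$ into $O(d^{1-\kappa})$ intervals $I$ of length at most $d^\kappa$. Let $m_I=\int_I\rho$. By Carathéodory's theorem, some nonnegative measure $\mu_I$ on $\bar I$ with at most $J+2$ atoms has mass $m_I$ and gives the same integrals as $\rho1_I$ to the functions $S^{(j)}(-t)$, $j\le J$.

Put $e_I=S*(\mu_I-\rho1_I)$. Its derivatives of order at most $J$ vanish at $0$. Since $S$ and $S'$ are $\vartheta$-Hölder and the two measures have equal mass,

$$|e_I|+|e_I'|\le Cm_Id^{\vartheta\kappa}\quad\text{everywhere}.$$

For $|z|\le d/2$ and $t\in I$ we have $|S^{(J+2)}(z-t)|\le Cd^{-J-2}$, and therefore $|e_I^{(J+1)}(z)|\le Cm_Id^{\kappa-J-2}$. Use Taylor's formula for $|z|\le d/2$ and the uniform bound for $|z|>d/2$. In both cases,

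$$|e_I(z)|+|e_I'(z)|\le Cm_Id^{\vartheta\kappa-J-2}|z|^J .$$

At scale $d$ the masses sum to $O(d^{b+1})$, and $b+1+\vartheta\kappa-J-2\ge1$. So these errors sum to $O(|z|^J)$.

Take the atoms of all the $\mu_I$. At scale $d$ they contribute $O(d^{1-\kappa+b/q})=O(d)$ to $\sum\mu_n^{1/q}$, so this sum is finite. ∎

### 4.2 Cancellation by a Separable Function

Let $V$ be an invertible $N\times N$ matrix. Define analytic local coordinates $\xi=(w,z,\xi_3,\xi_4)\in\mathbb R^4$ and $\eta\in\mathbb R^{N-4}$ by

$$c=V\big(r_1\cos z,\ r_1\sin z,\ r_2\cos(z+\xi_4),\ r_2\sin(z+\xi_4),\ \eta\big)^T,\qquad r_1^q=1+w,\quad r_2^q=1+\xi_3 .$$

Let $c_*$ be the point $\xi=0$, $\eta=0$. Let $\chi_i=D_\xi c_i(0)$, a linear form on $\mathbb R^4$. The symbol $\nabla$ always refers to the variable $c$. Put $H=\nabla^2(\xi_3^2+\xi_4^2+\|\eta\|^2)(c_*)$. For finitely many vectors $\Psi_j$, put

$$P_0=r_1^qA(z)+r_2^qA(z+\xi_4)+\frac1q\sum_j|\Psi_j^Tc|^q .$$

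**Lemma 4.3.** *Given $G\succ0$ of size $N\ge N_p$, one can choose $V$, the $\Psi_j$ and $\Lambda>0$ so that:*

*(i) All $\Psi_j^Tc_*$ are nonzero. For a subfamily, the matrices $\Psi_j\Psi_j^T$ span the symmetric matrices and have sum $G$.*

*(ii) $\nabla^2P_0(c_*)=\Lambda I-H$ and $\|H\|\le\Lambda/20$.*

*(iii) The entries of $c_*$ are positive. The entries of $u_*:=\nabla P_0(c_*)$ are distinct, and the first is $0$.*

*(iv) Each $\chi_i$ has a nonzero $w$-coefficient, and the powers $\chi_i^J$ span the forms of degree $J$ on $\mathbb R^4$.*

*Proof.* We first note a decomposition. Given $B\succ0$ and $c\ne0$, we can write $B$ as a finite sum of matrices $\Psi\Psi^T$ with $\Psi^Tc\ne0$ that span the symmetric matrices. To do so, start with a small generic spanning family. Decompose the remainder $B'\succ0$ using the images under $B'^{1/2}$ of a generic orthonormal basis.

We have $(c_*)_i=V_{i1}+V_{i3}$. Take $V$ generic subject to $(c_*)_1=0$ and $(c_*)_i>0$ for $i\ge2$. Then $V$ is invertible, the entries of $c_*$ are distinct, and $(V^{-1})_{31}\ne0$. Condition (iv) holds because $J$th powers of linear forms span the forms of degree $J$, a space of dimension $N_p-1$. Changing the sign of the first row if needed, assume $(V^{-1})_{31}>0$. Decompose $G$ as above to obtain the subfamily in (i).

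Now add a small $\varepsilon>0$ to $V_{13}$. The differentials of $\xi_3,\xi_4,\eta$ at $c_*$ take the values $q,0,0$ on the vector $c_*$. Hence $(Hc_*)_1=2q^2(V^{-1})_{31}>0$. Put $\Lambda=(Hc_*)_1/\varepsilon$, which tends to infinity as $\varepsilon\to0$.

For small $\varepsilon$, the matrix $\Lambda I-H$ minus the Hessian of the terms of $P_0$ chosen so far is positive definite. Decompose it as above. A vector $t\Psi$ adds $(q-1)t^q|\Psi^Tc_*|^{q-2}\Psi\Psi^T$ to the Hessian, so suitable rescalings give (ii).

Finally $P_0$ is homogeneous of degree $q$ in $c$, so $(q-1)u_*=\Lambda c_*-Hc_*$. This gives (iii) for small $\varepsilon$. ∎

**Lemma 4.4.** *There is an analytic function $\psi(c)=\sum_i\psi_i(c_i)$ near $c_*$, with $\nabla\psi(c_*)=u_*$ and $\nabla^2\psi(c_*)=\Lambda I$, such that $E_0=\psi-P_0$ has the following properties. Its Taylor polynomial of degree two is $\xi_3^2+\xi_4^2+\|\eta\|^2$. If $\eta(\xi)$ is the analytic solution of $\partial_\eta E_0=0$ with $\eta(0)=0$, then*

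$$\bar E(\xi):=E_0(\xi,\eta(\xi))=\xi_3^2+\xi_4^2+w^2z^M+R(\xi),\tag{4.1}$$

*where all derivatives of $R$ of order at most $J$ vanish on the $w$-axis near $0$.*

*Proof.* At $(c_*)_i$ prescribe $\psi_i=P_0(c_*)/N$, $\psi_i'=(u_*)_i$ and $\psi_i''=\Lambda$. For any such $\psi$, the Taylor polynomial is as stated, $\eta(\xi)$ exists, and $D\eta(0)=0$.

Put $\bar c(\xi)=c(\xi,\eta(\xi))$, and regard each derivative $D^j\bar E(\xi)$ as a form of degree $j$. The derivative of $\xi\mapsto(\xi,\eta(\xi))$ is

$$\Xi=\big(I,\ -(\partial_\eta^2E_0)^{-1}\partial_\xi\partial_\eta E_0\big).$$

Differentiation gives $D^2\bar E=D^2E_0\circ\Xi$ and $D^3\bar E=D^3E_0\circ\Xi$. The terms containing $D^2\eta$ drop out because $\partial_\eta E_0$ vanishes identically along the graph of $\eta$. By induction, for $j\ge3$,

$$D^j\bar E=\sum_i\psi_i^{(j)}(\bar c_i)\,(D\bar c_i)^j+\Gamma_j .\tag{4.2}$$

Here $D\bar c$ is a fixed analytic function of $\bar c$ and the numbers $\psi_i'(\bar c_i),\psi_i''(\bar c_i)$. Likewise $\Gamma_j$ is a fixed analytic function of $\bar c$ and the numbers $\psi_i^{(l)}(\bar c_i)$ with $l<j$.

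At the origin $D\bar c_i=\chi_i$. By Lemma 4.3(iv) and differentiation, the powers $\chi_i^j$ span the forms of degree $j$ for every $j\le J$. So we can successively prescribe $\psi_i^{(j)}((c_*)_i)$, $3\le j<J$, to make $D^jR(0)=0$.

Introduce the state $Z=(c,(Z_{i,j})_{0\le j<J})$, where $Z_{i,j}$ stands for $\psi_i^{(j)}(c_i)$. The spanning property persists near the initial state just prescribed. Hence there are analytic functions $Z_{i,J}(Z)$ which, substituted for $\psi_i^{(J)}$, make the right side of (4.2) vanish for $j=J$. Let $T(Z)$ be the expression for $\partial_w\bar c$. Solve the analytic initial value problem

$$\frac{dc}{dw}=T(Z),\qquad \frac{dZ_{i,j}}{dw}=Z_{i,j+1}T_i(Z)\quad(0\le j<J).$$

Each $T_i$ is initially nonzero, by Lemma 4.3(iv). So $\psi_i(c_i(w))=Z_{i,0}(w)$ defines an analytic function, and $\psi_i^{(j)}(c_i(w))=Z_{i,j}$ for $j\le J$.

By the formula for $\Xi$, along this curve $d\xi/dw=(1,0,0,0)$ and $\partial_\eta E_0$ is constant, hence zero. Thus $c(w)=\bar c(w,0,0,0)$, and $D^J\bar E=0$ on the $w$-axis. Since $M+2<J$, also $D^JR=0$ there. The lower derivatives of $R$ vanish at the origin, so by integration they vanish along the axis. ∎

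### 4.3 A Valley That Traps Inexact Gradient Steps

Put $\nu=(\xi_3,\xi_4,\eta-\eta(\xi))$. From now on we use the analytic coordinates $(w,z,\nu)$. Fix a closed box $\Omega=\prod I_i\subset(0,\infty)^N$ centered at $c_*$, so small that:

- the coordinates and $\psi$ are defined near $\Omega$, and the intervals $\psi_i'(I_i)$ are disjoint;
- on $\Omega$ we have $|z|+|\xi_4|<1/2$, $\Psi_j^Tc\ne0$, $\partial_wc_i\ne0$, and

$$\|\nabla^2\psi-\Lambda I\|<\tfrac\Lambda{10},\qquad\|\nabla^2P_0-\Lambda I\|<\tfrac\Lambda{10},\qquad I\prec\partial_\nu^2E_0\prec3I .\tag{4.3}$$

Fix $\varrho>0$ such that $\Omega'=\{|w|,|z|,\|\nu\|\le\varrho\}$ lies in the interior of $\Omega$.

Let $\varphi\ge0$ be smooth and $\pi$-periodic with mean $1$, and let $\varphi(t)=0$ whenever $|\cos t|\le1/2$. For $0<\delta<1$ and $0<z\le1$, define

$$\zeta(z)=\delta\sin(\log^2z),\qquad W(z)=\frac{\delta^2}{16}z^M\exp\Big(\frac{z^2}2+M\int_0^z\frac{\varphi(\log^2t)-1}{t}\,dt\Big).$$

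The integral converges by Dirichlet's test, after taking $\log^2t$ as the variable. Thus

$$W\sim\frac{\delta^2}{16}z^M\quad(z\to0),\qquad \frac{W'}{W}=z+\frac Mz\varphi(\log^2z)\ge z .\tag{4.4}$$

On $(0,1/2]$ put

$$h_1=-2z^M\zeta,\qquad h_2=W+z^M\zeta^2-h_1 .$$

Continue these formulas with a fixed smooth cutoff on $[1/2,1]$, and by zero on the rest of $\mathbb R/\pi\mathbb Z$. Their $j$th derivatives are $O(\delta z^{M-j}(1+|\log z|)^j)$. So their $C^{M-1}$ norms are $O(\delta)$, and their derivatives of order at most $M-1$ vanish at $0$. Define

$$P_1=P_0-(1+w)h_1(z)-(1+\xi_3)h_2(z+\xi_4),\qquad E=\psi-P_1 .$$

Fix $\delta\le\varrho/2$ so small that Lemma 4.2 applies to $h_1$ and $h_2$, and that (4.3) also holds with $P_1,E$ in place of $P_0,E_0$. Constants below may depend on all these choices. By (4.1),

$$E(w,z,0)=W(z)+z^M(w-\zeta(z))^2+R(w,z,0,0)\qquad(z>0).\tag{4.5}$$

**Lemma 4.5.** *On the set $\{c\in\Omega':z>0,\ E\le4W\}$, the following hold uniformly as $z\to0$.*

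*(i) $E\ge W/2$, $\ |w-\zeta|\le\delta/2$, and $\|\nu\|=O(z^{M/2})$.*

*(ii) $z^{M+3}\le\|\nabla E\|=O(z^{M/2})$.*

*(iii) $W'=o(\|\nabla E\|)$ at the points where $E\ge2W$.*

*Proof.* At $\nu=0$ we have $\partial_\nu E=(h_2+\partial_{\xi_3}R,\ h_2'+\partial_{\xi_4}R,\ 0)$. This is $O(z^{M-2})$, and its derivatives in $w$ and $z$ are $O(z^{M-3})$. Taylor's formula in $\nu$, with (4.3) and (4.5), gives

$$\tfrac14\|\nu\|^2-Cz^J\le E-W-z^M(w-\zeta)^2\le2\|\nu\|^2+Cz^J .\tag{4.6}$$

Together with (4.4), this proves (i). The upper bound in (ii) follows from $\|\nabla E\|\le C(\|\nu\|+z^{M-2})$.

Gradients in $c$ and in $(w,z,\nu)$ have comparable norms. If $\|\nu\|\ge z^{M-3}$, then

$$\|\partial_\nu E\|\ge\|\nu\|-Cz^{M-2}\ge z^{M-3}/2 .$$

Since $W'=O(z^{M-1})$, the remaining claims hold in this case.

Suppose $\|\nu\|<z^{M-3}$. Then $\partial_wE$ and $\partial_zE$ differ from their values at $\nu=0$ by $O(z^{2M-6})$. Hence

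$$\partial_wE=2z^M(w-\zeta)+O(z^J),$$

$$\partial_zE=W'+Mz^{M-1}(w-\zeta)^2-2z^M(w-\zeta)\zeta'+O(z^J),$$

where $\zeta'=2\delta z^{-1}\log z\,\cos(\log^2z)$. It follows that

$$\partial_zE+\zeta'\partial_wE\ge W'-O(z^{M+2})\ge zW/2 .$$

So $\|\nabla E\|\ge C^{-1}z^{M+2}/|\log z|$, which proves (ii).

If also $E\ge2W$, then (4.6) gives $|w-\zeta|\ge\delta/5$. When $|\cos(\log^2z)|\le1/2$, we have $W'=zW=O(z^{M+1})$ and $|\partial_wE|\ge\delta z^M/5$. Otherwise $W'=O(z^{M-1})$ and $|\partial_zE|\ge C^{-1}z^{M-1}|\log z|$. This proves (iii). ∎

For small $\bar z>0$, define

$$\mathcal V=\{c\in\operatorname{int}\Omega':\ 0<z<\bar z,\ \ E<4W(z),\ \ E<W(\bar z)/2\}.$$

This set is open. It contains $(\zeta(z),z,0)$ for all small $z>0$.

**Lemma 4.6.** *For all sufficiently small $\bar z$ and $\tau>0$, the following holds. Let $v_0\in\mathcal V$, and suppose that whenever $v_k\in\mathcal V$ the next point satisfies*

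$$\|v_{k+1}-v_k+\tau\nabla E(v_k)\|\le\frac\tau2\|\nabla E(v_k)\| .\tag{4.7}$$

*Then all $v_k$ lie in $\mathcal V$. Their coordinates satisfy $z_k\to0$, $\nu_k\to0$, $\liminf w_k\le-\delta/2$ and $\limsup w_k\ge\delta/2$.*

*Proof.* Let $v_k\in\mathcal V$. By Lemma 4.5, $|w_k|\le3\varrho/4$ and the step has length $O(z_k^{M/2})$. Hence $v_{k+1}\in\operatorname{int}\Omega'$ and

$$z_{k+1}=z_k+O(z_k^{M/2}).\tag{4.8}$$

Since $E\in C^2(\Omega)$, for small $\tau$ we have

$$E(v_{k+1})\le E(v_k)-\frac\tau4\|\nabla E(v_k)\|^2 .\tag{4.9}$$

Also $W''=O(z^{M-3})$ and $W'\ge C^{-1}z^{M+1}$. So (4.8) gives

$$|W(z_{k+1})-W(z_k)|\le2W'(z_k)|z_{k+1}-z_k|\le C\tau W'(z_k)\|\nabla E(v_k)\| .$$

If $E(v_k)\ge2W(z_k)$, then Lemma 4.5(iii) and (4.9) show that $E-4W$ does not increase in this step. If $E(v_k)<2W(z_k)$, then $E(v_{k+1})<2W(z_k)<4W(z_{k+1})$. In both cases $E(v_{k+1})<4W(z_{k+1})$.

Lemma 4.5(i) now gives $W(z_{k+1})\le2E(v_{k+1})<W(\bar z)$. As $W$ is increasing, $z_{k+1}<\bar z$. Thus $v_{k+1}\in\mathcal V$.

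Since $E>0$ on $\mathcal V$, (4.9) implies $\nabla E(v_k)\to0$. Lemma 4.5 then gives $z_k\to0$ and $\nu_k\to0$. By (4.8), $\log^2z_k$ tends to infinity with increments tending to zero. So both $\delta$ and $-\delta$ are limit points of $\zeta(z_k)$. The claim follows from $|w_k-\zeta(z_k)|\le\delta/2$. ∎

### 4.4 Divergence of the Splitting Method

*Proof of Theorem 4.1.* Let $D_y=\operatorname{diag}(y_i)$, and carry out the construction above for the matrix $D_yGD_y$. We first treat a normalized problem, in which $\lambda p=1$ and all labels are $+1$. Its iterates $\alpha_k,u_k,c_k$ depend only on $P$ and $F$.

**The features.** Apply Lemma 4.2 to $h_1$ and $h_2$, obtaining errors $e_1$ and $e_2$. For fixed $t$, the functions $r_1\sin(z-t)$ and $r_2\sin(z+\xi_4-t)$ are linear in $c$, with uniformly bounded coefficients. For each atom $(t_n,\mu_n)$, multiply the corresponding linear form by $(q\mu_n)^{1/q}$. Together with the $\Psi_j$, these forms give a summable family of feature vectors such that

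$$P=P_1+r_1^qe_1(z)+r_2^qe_2(z+\xi_4)\quad\text{on }\Omega .$$

Hence

$$\|\nabla P-\nabla P_1\|\le C(|z|+|\xi_4|)^J\quad\text{on }\Omega .\tag{4.10}$$

The terms coming from the $\Psi_j$ make $P$ strongly convex on $\Omega$. They also give condition 4 of Assumption 3.1.

**The loss.** On the disjoint intervals $\psi_i'(I_i)$ define

$$\ell'(\psi_i'(t))=-Nt\qquad(t\in I_i).$$

Extend $\ell'$ by finitely many affine pieces to a nonpositive Lipschitz function that vanishes for large arguments. Put $\ell(t)=-\int_t^\infty\ell'$. Then $\ell$ is nonnegative and nonincreasing. It has finitely many pieces, each analytic up to its endpoints, so it is subanalytic. Also $\ell'(0)=-N(c_*)_1\ne0$. Thus conditions 1–3 hold, and

$$\nabla F(\nabla\psi(v))=-v\qquad(v\in\Omega).$$

**The iteration.** Suppose $u_k=\nabla P(c_k)=\nabla\psi(v_k)$ with $v_k\in\mathcal V$. Put

$$d_k=c_k-v_k=c_k+\nabla F(u_k).$$

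Below, $o(\cdot)$ refers to $\bar z\to0$. All estimates are uniform in $k$ and in large $\beta$.

By (4.10) and Lemma 4.5,

$$\nabla P(c_k)-\nabla P(v_k)=\nabla E(v_k)+O(z_k^J)=o(1).$$

Since $\nabla P$ is a homeomorphism, $d_k=o(1)$ and $c_k\in\Omega$. Applying (4.10) at $c_k$ gives

$$\nabla E(v_k)=\nabla P(c_k)-\nabla P_1(v_k)=B_1d_k+O(z_k^J+\|d_k\|^J),$$

where $B_1$ is an average of $\nabla^2P_1$. Since $J=M+4$, Lemma 4.5(ii) yields

$$d_k=B_1^{-1}\nabla E(v_k)+o(\|\nabla E(v_k)\|).\tag{4.11}$$

Step (S-1) gives $\nabla F(\alpha_{k+1})+c_k+\beta(\alpha_{k+1}-u_k)=0$. Because $\nabla F$ is Lipschitz,

$$\alpha_{k+1}-u_k=-\beta^{-1}d_k+O(\beta^{-2}\|d_k\|).$$

By (S-3), the left side equals $(u_{k+1}-u_k)+\beta^{-1}(c_{k+1}-c_k)$. Monotonicity of $\nabla P$ therefore gives $\|u_{k+1}-u_k\|\le\|\alpha_{k+1}-u_k\|=o(1)$. It follows that $c_{k+1}\in\Omega$, and that $u_{k+1}=\nabla\psi(v_{k+1})$ for some $v_{k+1}\in\Omega$. Strong convexity gives $\|c_{k+1}-c_k\|\le C\|u_{k+1}-u_k\|$, so

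$$u_{k+1}-u_k=-\beta^{-1}d_k+O(\beta^{-2}\|d_k\|).\tag{4.12}$$

The left side of (4.12) is $B_2(v_{k+1}-v_k)$, where $B_2$ is an average of $\nabla^2\psi$. By (4.3),

$$\|\Lambda^2B_2^{-1}B_1^{-1}-I\|\le(10/9)^2-1<1/4 .$$

Fix $\bar z$ small and then $\beta_0$ large. For every $\beta\ge\beta_0$, (4.11) and (4.12) give (4.7) with $\tau=1/(\beta\Lambda^2)$.

The set $U=(\nabla P)^{-1}(\nabla\psi(\mathcal V))$ is nonempty, open and independent of $\beta$. For $c_0\in U$, Lemma 4.6 applies, and

$$(u_k)_i=\psi_i'\big(c_i(w_k,0,0)\big)+\text{a term tending to }0\text{ as }k\to\infty .$$

The first term is a continuous, strictly monotone function of $w_k$. For $i=1$ it vanishes at $w_k=0$. So every coordinate of $u_k$ diverges, and the first has limit points of both signs. Since $c_k\in\Omega$, the numbers $\|s_k\|^p=qP(c_k)$ are bounded.

**The given kernel, labels and $\lambda$.** By Lemma 2.2 we may assume $\sum\Phi_n\Phi_n^T=\sigma D_yGD_y$, without changing $P$ or condition 4. Lemma 2.1 gives an expansion $\tilde\phi$ of $K$ with feature vectors $\sigma^{-1/2}D_y\Phi_n$.

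Put $\omega=\lambda p\sigma^{p/2}$ and use the loss $\omega\ell(yt)$. Writing $a$ for the coefficient sequence of $f$, the substitution

$$\tilde a=\sigma^{1/2}a,\qquad\tilde\alpha=D_y\alpha,\qquad\tilde\gamma=\omega D_y\gamma,\qquad\tilde\beta=\omega\beta$$

turns the augmented Lagrangian of this problem into $\omega$ times that of the normalized problem. Hence the iterates correspond, with $\tilde u_k=D_yu_k$ and $\tilde c_k=\sigma^{p/2}D_yc_k$. The theorem follows, with the open set $\sigma^{p/2}D_yU$ and the threshold $\omega\beta_0$. ∎

## 5 An Example in $1$-norm Reproducing Kernel Banach Space

Let $X=[0,1/4]$ and $\phi_n(x)=x^{n-1}$, so that $K(x,x')=1/(1-xx')$. Take

$$(x_i)=\big(\tfrac15,\tfrac17,\tfrac1{11},\tfrac1{13}\big),\qquad(y_i)=(1,1,1,-1),\qquad\lambda=\tfrac32 .$$

Let $L(x,y,t)=4\ell(yt)$, where $\ell(t)=\min\{2,\max\{0,1-t\}\}$ is the ramp loss. Conditions 1–3 of Assumption 3.1 are clear. Condition 4 follows from a Vandermonde determinant, because the ten products $x_ix_j$, $i\le j$, are distinct.

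**Theorem 5.1.** *For this problem with $p=1$, the sequence $\{s_k(\mathbf x)\}$ diverges for every $\beta>2$, every initial value and every choice of minimizers in (S-1) and (S-2).*

*Proof.* Suppose $u_k$ converges. By (3.1), $\gamma_k+g_k\to0$, where $g_{k,i}\in[-1,0]$ for $i\le3$ and $g_{k,4}\in[0,1]$. Hence, for large $k$, we have $|\Phi_n^T\gamma_k|<\lambda$ for all $n\ge2$.

The optimality condition of (S-2) then shows that $s_k$ is a constant $a_k$ and that $\sum_i\gamma_{k,i}\in\lambda\,\partial|\cdot|(a_k)$. Let $a=\lim a_k$ and $\Sigma_k=\sum_ig_{k,i}$. By (S-3),

$$\alpha_{k+1,i}-a=\beta^{-1}(g_{k,i}-g_{k+1,i})+o(1).\tag{5.1}$$

In particular $|\alpha_{k,i}-a|<1/2$ for large $k$.

If $a<0$, then $\Sigma_k\to3/2$, although $\Sigma_k\le1$. If $a=0$, then $\Sigma_k=-2$ for large $k$, although $|\Sigma_k|\le3/2+o(1)$. Therefore $a>0$ and $\Sigma_k\to-3/2$. For $i\le3$ and large $k$, we have $g_{k,i}=-1$ if $\alpha_{k,i}<1$, and $g_{k,i}=0$ if $\alpha_{k,i}>1$.

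Suppose $a<1$, and let $i\le3$. For large $k$, if $g_{k+1,i}>-1$ then $\alpha_{k+1,i}\ge1$, and (5.1) gives $g_{k+1,i}\le g_{k,i}-(1-a)$. Hence $g_{k,i}=-1$ eventually. If $a>1$, the same argument gives $g_{k,i}=0$ eventually. In either case $\Sigma_k\in[-3,-2]\cup[0,1]$ for large $k$, a contradiction.

So $a=1$. For $i\le3$ and large $k$ we have $(\alpha_{k+1,i}-1)(g_{k,i}-g_{k+1,i})\le0$, and (5.1) gives $\alpha_{k,i}\to1$. Since $\sum_i\gamma_{k,i}=\lambda$ for large $k$, summing (S-3) over $i$ gives $\alpha_{k,4}\to1$ as well.

However, no minimizer of $\ell(-t)+\frac\beta2(t-t_0)^2$ satisfies $|t-1|<\frac1{2\beta}$, whatever $t_0$ is. The concave kink $t=1$ is not a local minimizer. A critical point $t\in(1-\frac1{2\beta},1)$ has a larger value than $t+\frac1\beta$. A critical point $t\in(1,1+\frac1{2\beta})$ has a larger value than $t-\frac1\beta$. This contradicts (S-1). ∎

## 6 Final Remarks

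The exponents $\frac{2m}{2m-1}$, which also underlie the tensor methods of [8], are exactly those for which Assumption 3.1 and a large penalty guarantee convergence.

For $p>1$ the obstruction is not specific to ADMM. In the normalized problem, $d_k$ is the gradient at $u_k$ of the reduced objective $F+P^*$, and the divergence argument needs only (4.12). So every iteration of that form diverges on the same example for large $\beta$, including gradient descent with step $1/\beta$. For the splitting method, the residual $\alpha_{k+1}-u_{k+1}$ tends to zero. The stopping test of [10] is therefore eventually met, although the predicted label of $x_1$ never settles.

Theorem 4.1 constructs the expansion and the loss from the data. It makes no claim about a prescribed pair, such as the monomial expansion of the Gaussian kernel with one of the losses tested in [10]. It shows that a convergence theorem for other exponents needs a hypothesis beyond Assumption 3.1. For $p>1$, neither smoothness of the kernel nor a Lipschitz derivative of the loss is enough.
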